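# Slow Without a Mirror: Overparametrized Least Squares Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that gradient flow on an overparametrized factorization $W=UU^\top$ can need time $d^{\Omega(d)}$ to approximately solve a realizable, polynomially scaled least squares problem over $d\times d$ matrices. The bound holds at every width, from every polynomially scaled initialization, and for gradient descent with any small stepsize. Consequently, the global convergence theorem for infinitely wide two-homogeneous models has no polynomial-time version, even for quadratic neurons and the square loss. The construction views the flow as Mirror Descent in a geometry that has no potential.

## 1 Introduction

Chizat and Bach (2018) proved that gradient flow on an infinitely wide two-homogeneous model with a convex loss, initialized in all directions, can only converge to a global minimum. Their theorem does not say how long this takes. Chizat (2022) obtained rates when the directions of the neurons move much more slowly than their masses, and asked (Section 4.3) for rates without that restriction. Bach and Chizat (2021) also single out the lack of a running-time estimate.

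The simplest instance is least squares over a factorization $W=UU^\top$. The underlying problem is convex and tractable, and the infinite-width flow is a finite-dimensional differential equation. Polynomial bounds are known under restricted isometry (Li et al., 2018; Stöger and Soltanolkotabi, 2021). Does a polynomial bound hold for all measurements?

We show that it does not, even for block diagonal measurements with blocks of size at most two (Theorem 2). With blocks of size one, it does (Proposition 1).

The tool is the partial discretization of Gunasekar, Woodworth and Srebro (2021), which freezes the gradient and lets the geometry act continuously. When the metric is a Hessian, the outcome of several such steps depends only on the sum of the gradients. Otherwise, a weak push in one place can outweigh a strong push in another (Section 2). We build one convex quadratic whose own gradients exploit this $\Omega(d)$ times in a row (Section 3).

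### 1.1 Background: Factorized Least Squares

Given symmetric $A_1,\dots,A_n\in\mathbb R^{d\times d}$ and $W^*\succeq0$, let
$$F(W)=\tfrac12\sum_i\langle A_i,W-W^*\rangle^2,\qquad G=\nabla F(W).$$
Write $W=UU^\top$ with $U\in\mathbb R^{d\times m}$, where $m$ is the width. Gradient flow on $\frac12F(UU^\top)$ is
$$\dot U=-GU,\qquad\text{so that}\qquad \dot W=-GW-WG. \tag{GF}$$
Gradient descent with stepsize $\eta$ is
$$U(t+\eta)=(I-\eta G(t))\,U(t). \tag{GD}$$
For (GD), times are multiples of $\eta$, and an integral up to $t$ means $\eta$ times the sum over the iterates before $t$. We abbreviate $F(t)=F(W(t))$. Matrix norms are Frobenius norms.

### 1.2 Background: Mirrorless Mirror Descent

For a metric tensor $H$, a *mirrorless step* of length $T$ solves $\dot w=-H(w)^{-1}g$ for time $T$, with the gradient $g$ held fixed. Gunasekar et al. (2021) show that this is exactly a Mirror Descent step when $H$ is the Hessian of a potential. They also observe that (GF) is a Riemannian gradient flow whose metric is not a Hessian. Its mirrorless step is
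$$W\mapsto e^{-TG}\,W\,e^{-TG},\qquad\text{which multiplies }\det W\text{ by }e^{-2T\operatorname{tr}G}. \tag{1}$$

## 2 Freezing the Gradient

### 2.1 Geometries With a Potential

For diagonal measurements, $w=\operatorname{diag}(W)$ follows $\dot w_k=-2G_{kk}w_k$. This is the mirror flow of the entropy, and the classical analysis applies (Nemirovsky and Yudin, 1983; Alvarez et al., 2004).

**Proposition 1 (known).** *If the $A_i$ are diagonal, $W(0)=I$ and $R=\max(1,\operatorname{tr}W^*)$, then (GF) satisfies $F(t)\le(R\log R+d)/(4t)$.*

*Proof.* The divergence $\sum_k\big(w_k^*\log(w_k^*/w_k)-w_k^*+w_k\big)$ is nonnegative and starts below $R\log R+d$. Its derivative is $2\langle G,W^*-W\rangle=-4F$, and $F$ is nonincreasing. ∎

In this geometry, a slope $\varepsilon$ applied to a coordinate for time $T$ is undone by a slope $-1$ in time $\varepsilon T$.

### 2.2 How Long Does It Take to Undo a Step?

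This subsection motivates the construction and is not used in the proofs. Fix a large $L$ and consider
$$W=\begin{pmatrix}1&Lb\\ Lb&L^2(b^2+D)\end{pmatrix},\qquad G=\gamma\begin{pmatrix}b^2&-b/L\\-b/L&L^{-2}\end{pmatrix}.$$
When $D=0$, these are exactly the gradients that leave $W$ fixed. Since $\langle G,W\rangle=\gamma D$, the objective has slope $\gamma$ in $D$, whatever the value of $b$. By (1), however, a step multiplies the determinant by
$$\exp\big(-2T\gamma\,(b^2+L^{-2})\big).$$
So a slope $\varepsilon$ applied for time $T$ at $|b|=1$ is undone by a slope $-1$ at $b=0$ only after time about $\varepsilon L^2T$.

This suggests a chain of blocks with $b_j=x-j$, where a pointer $x$ marks the one block whose $D_j$ the objective currently wants to increase. While that block recovers slowly, the later ones are pushed rapidly toward rank one. Each wait is then about $\varepsilon L^2$ times the previous one.

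All these slopes must come from one convex quadratic, although $D_j$ is not linear in $W$. Sharing the pointer resolves this. Every $D_j$ contains the same term $-x^2$, so the differences $D_{j-1}-D_j$ are affine and $-D_0$ is convex. That is enough to write down the chain quadratic of Nesterov (2004).

## 3 An Exponentially Slow Problem

**Theorem 2.** *For every $p\ge1$ there is a $C$ such that the following holds for all sufficiently large odd $d$. There are $n\le2d$ symmetric matrices $A_i$ and a matrix $W^*\succ0$, with $\|A_i\|\le d^C$ and $\operatorname{tr}W^*\le d^C$, for which*
$$F(t)\ge1\qquad\text{for all }t\le d^{\,d/2}.$$
*This holds for every width $m$ and every $U(0)$ whose rows have norms in $[d^{-p},d^p]$, both for (GF) and for (GD) with any $\eta\le d^{-C}$. The $A_i$ are block diagonal with common blocks of size at most two.*

The theorem covers $W(0)=I$. With $p=2$, it covers independent $\mathcal N(0,1/m)$ entries with probability $1-O(1/d)$, at every width. Normalizing the $A_i$ changes the time and the loss only by polynomial factors.

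### 3.1 The Construction

Write $d=2N+3$ and set
$$\varepsilon=N^{-6},\qquad L=N^4,\qquad\kappa=N^{-10}.$$
We use six more parameters,
$$M,\quad1/\theta,\quad\Lambda,\quad\Lambda',\quad K,\quad1/\eta_0 .$$
Each is a power of $N$. Their exponents are chosen **in this order**, each large enough given $p$ and the earlier ones. We assume $\eta\le\eta_0$.

Name the rows of $U$ as $u_0,Lv_0,\dots,u_N,Lv_N,\sqrt K\zeta$. The following are linear functions of $W$:
$$a_j=|u_j|^2,\qquad b_j=\langle u_j,v_j\rangle,\qquad c_j=|v_j|^2,\qquad z=|\zeta|^2 .$$
Define the affine functions
$$x=b_0,\qquad q_j=c_j+2jx-j^2\quad(0\le j\le N),$$
$$e_j=q_{j-1}-q_j-\varepsilon(N+1-j)\quad(1\le j\le N),$$
$$r=x-\sum_{j=1}^Ne_j,\qquad\varphi=z-2-\kappa c_0 .$$
The objective is $F=Q+\Lambda S_b+\Lambda'S_a$, where
$$Q=\frac12\sum_{j=1}^Ne_j^2+\frac{r^2}2+x^2+\frac{\varphi^2}{2\kappa}+\frac M2(z-3)^2,$$
$$S_b=\frac12\sum_{j=1}^N(b_j-x+j)^2,\qquad S_a=\frac12\sum_{j=0}^N(a_j-1)^2 .$$
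The $e_j$ form the chain, $r$ positions the pointer, and $\varphi$ pulls on block $0$. The variable $z$ moves slowly and provides the first long wait.

**Realizability.** $F$ is a sum of $3N+5$ squares of affine functions with polynomially bounded coefficients. They all vanish when
$$z=3,\quad a_j=1,\quad b_j=-j,\quad c_0=1/\kappa,\quad e_j=0 .$$
At this point $c_j-b_j^2=q_j\ge1/\kappa-\varepsilon N^2>0$. These values therefore define a block diagonal $W^*\succ0$ of polynomial trace.

**Descent.** An upper bound on $F$ bounds $z$, $x$ and each $a_j$. It then bounds $c_0$ through $\varphi$, and each $c_j$ through the $e_j$. Hence $\{U:F\le F(0)\}$ has polynomial radius.

Because $\eta_0$ is chosen last, we may assume that $\eta\|G\|<1$ and that each step of (GD) is shorter than any inverse polynomial we prescribe. The usual descent lemma gives, for both dynamics,
$$F(t')+\int_t^{t'}\|GU\|^2\le F(t)\qquad(t\le t'). \tag{2}$$

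**Determinants.** The gradient $G$ is block diagonal. Let $W_j$ and $G_j$ be the $2\times2$ blocks belonging to the rows $u_j,Lv_j$. Then
$$\det W_j(t)\le\det W_j(0)\,\exp\Big(-2\int_0^t\operatorname{tr}G_j\Big). \tag{3}$$
For (GF) this is an equality, the infinitesimal form of (1). For (GD) it follows from $0<\det(I-\eta G_j)\le e^{-\eta\operatorname{tr}G_j}$.

Two lemmas, proved in the appendices, describe the start of the trajectory.

**Lemma 3.** *At some finite time, $F\le5M$ and $z\le K^{-1/2}$.*

Since $F$ is nonincreasing, it suffices to prove the theorem with this time relabelled as $0$. We do so from now on.

**Lemma 4.** *We always have $z\le3+2\kappa$. If $t_a$ is the first time at which $z\ge1$, then $t_a\ge K/(32M)$, and $|z-3|\le2\kappa$ for all $t\ge1.05\,t_a$.*

### 3.2 Where Can the Trajectory Rest?

By (2), the trajectory is nearly stationary for all but a polynomial amount of time. We therefore only need to understand nearly stationary points.

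Call a time *good* if $\|GU\|\le\theta^2$. Let $D_j=c_j-b_j^2/a_j\ge0$, and call block $j$ *flat* if $D_j\le\theta$.

**Lemma 5.** *The following hold at every good time.*

*(a) Suppose block $N$ is flat, and let $i$ be the least index of a flat block. If $i=0$ or $|z-3|\le2\kappa$, then $F\ge1$ and*
$$\operatorname{tr}G_i\ge-3N^{-8},\qquad\operatorname{tr}G_j\ge\tfrac12N^{-6}\quad\text{for all }j>i .$$

*(b) If $z\le1$, then every block is flat and $\operatorname{tr}G_0\ge\frac12N^{-8}$.*

*Proof.* In this proof, $P$ denotes polynomial bounds that may depend on $M$ but not on $\theta$ or later parameters. We choose $\theta$ so that $P\theta\le N^{-20}$ for each of them.

Since $F\le5M$, all of $x,c_j,e_j,r,\varphi$ are at most $P$ in absolute value. Taking $\Lambda,\Lambda'\ge10M/\theta^4$ also gives
$$|a_j-1|\le\theta^2,\qquad|b_j-(x-j)|\le\theta^2 .$$

*Step 1: the stationarity equations.* Put $\alpha_j=\partial F/\partial a_j$, $\beta_j=\frac12\partial F/\partial b_j$ and $\gamma_j=\partial F/\partial c_j$. Differentiating $Q$ gives
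$$\gamma_j=\sigma_{j+1}-\sigma_j,\qquad\text{where}\quad\sigma_0=\varphi,\quad\sigma_j=e_j-r\ \ (1\le j\le N),\quad\sigma_{N+1}=0 .$$
In particular $|\gamma_j|\le P$ and $\sum_j\gamma_j=-\varphi$. Shifting all the $b_j$ equally leaves $S_b$ unchanged, so
$$2\sum_j\beta_j=r+2x+2\sum_jj\gamma_j . \tag{4}$$

The two rows of $GU$ in block $j$ are $\alpha_ju_j+\beta_jv_j$ and $(\beta_ju_j+\gamma_jv_j)/L$. Pairing each with $u_j$ shows that $\beta_j=-\gamma_j(x-j)$ and $\alpha_j=\gamma_j(x-j)^2$, up to errors $P\theta^2$.

Let $\psi=1-\varphi=3-z+\kappa c_0$. By Lemma 4, $\psi\ge-2\kappa$. The following hold up to errors $P\theta^2$:
$$\operatorname{tr}G_j=\gamma_j\big((x-j)^2+N^{-8}\big), \tag{5}$$
$$r=-2\psi x, \tag{6}$$
$$\gamma_jD_j=0, \tag{7}$$
$$e_j=D_{j-1}-D_j-\varepsilon(N+1-j). \tag{8}$$
Equation (5) uses $\operatorname{tr}G_j=\alpha_j+\gamma_j/L^2$. Equation (6) comes from substituting $\beta_j$ into (4). For (7), pair $\beta_ju_j+\gamma_jv_j$ with $v_j-(b_j/a_j)u_j$. Equation (8) holds because $D_j=q_j-x^2$ up to the same error.

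Below, $\approx$ means equality up to $P\theta$. By (7), $\gamma_j\approx0$ whenever block $j$ is not flat. Set
$$B_i=\sum_{j=i+1}^N\varepsilon(N+1-j)\le0.6N^{-4}.$$

*Step 2: the shape of the chain in (a).* For $0<j<N$, (8) gives
$$\gamma_j\approx2D_j-D_{j-1}-D_{j+1}+\varepsilon .$$
Suppose $\max_{i\le j\le N}D_j>\theta$. The maximum is then attained strictly between $i$ and $N$, where $\gamma_j\ge\varepsilon-P\theta$. This contradicts $\gamma_j\approx0$. So all blocks $j\ge i$ are flat, and for $j>i$,
$$e_j\approx-\varepsilon(N+1-j),\qquad\gamma_j\approx\begin{cases}\varepsilon,&j<N,\\ \varepsilon+r,&j=N.\end{cases} \tag{9}$$
For $j<i$ we have $\gamma_j\approx0$, so $\sigma_j\approx\varphi$ for all $j\le i$. Summing the $e_j$ gives $x-r\approx i(\varphi+r)-B_i$. By (6),
$$\big(1+2(i+1)\psi\big)\,x\approx i(1-\psi)-B_i. \tag{10}$$

*Step 3: the loss.* Since $\psi\ge-2\kappa$, equation (10) implies $|x|\le2N$. Summing (8) and using (6) gives
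$$D_0\approx(1+2\psi)x+B_0 .$$
The ratio $(1+2\psi)/(1+2(i+1)\psi)$ lies in $(0,1.1]$, and the right side of (10) is at most $N(1+2\kappa)$. Hence $D_0\le2N$, and $c_0\approx D_0+x^2$ is at most $5N^2$.

If $z\le5/2$, then $F\ge M/8$. Otherwise $\varphi\ge1/4$ and $F\ge1/(32\kappa)$. In both cases $F\ge1$.

*Step 4: the pointer and the traces.* We claim that
$$|x-i|\le N^{-4},\qquad-\varepsilon/10\le r\le N^{-4}. \tag{11}$$
If $i=0$, then (10) and (6) give $x\approx-B_0/(1+2\psi)$ and $r\approx2\psi B_0/(1+2\psi)$. The last expression lies in $[-5\kappa B_0,B_0]$, so (11) holds.

If $|z-3|\le2\kappa$, then $|\psi|\le6N^2\kappa=6N^{-8}$. So $|r|\le25N^{-7}$ by (6), and $x=i-B_i+O(N^{-6})$ by (10). Again (11) holds for large $N$.

For $j>i$, equations (9) and (11) give $\gamma_j\ge0.8\varepsilon$ and $|x-j|\ge1-N^{-4}$. Thus $\operatorname{tr}G_j\ge\frac12N^{-6}$ by (5).

They also give $|\sigma_{i+1}|\le2N^{-4}$, and therefore
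$$|\gamma_i+\varphi|\le3N^{-4}. \tag{12}$$
Since $\varphi\le1+2\kappa$, we get $\gamma_i\ge-1.1$. By (5) and (11), $\operatorname{tr}G_i\ge-3N^{-8}$. This proves (a).

*Step 5: part (b).* Now $\varphi\le-1$ and $\psi\ge2$. Put $\Delta=D_0-D_N$ and $\lambda=2\psi/(1+2\psi)\in(0,1)$. By (6) and (8), $r=-\lambda(\Delta-B_0)$ up to $P\theta^2$. Summation by parts gives, again up to $P\theta^2$,
$$\begin{aligned}\sum_{j=0}^N\gamma_jD_j&=-\varphi D_0+\sum_{j=1}^N\sigma_j(D_{j-1}-D_j)\\&=(-\varphi-\varepsilon N)D_0+\varepsilon\sum_{j=1}^ND_j+\sum_{j=1}^N(D_{j-1}-D_j)^2+\lambda\Delta^2-\lambda B_0\Delta .\end{aligned}$$
Because $\lambda B_0\Delta\le B_0D_0$, the last line is at least $\varepsilon\sum_{j=0}^ND_j$. By (7), $\sum_jD_j\le P\theta^2/\varepsilon\le\theta$, so every block is flat.

Steps 2–4 now apply with $i=0$. Equation (12) gives $\gamma_0\ge0.9$, and (5) gives $\operatorname{tr}G_0\ge\frac12N^{-8}$. ∎

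### 3.3 Accumulating the Delay

*Proof of Theorem 2.* If $z$ never reaches $1$, then $F\ge2M$ forever. So assume $t_a<\infty$.

Let $s(t)$ be the amount of good time before $t$. Let $I_j(t)$ be the integral of $\operatorname{tr}G_j$ over the good times before $t$.

By (2), the times that are not good total at most $5M/\theta^4$. Both $\|G\|$ and $\det W_j(0)$ have polynomial bounds independent of $K$, because $F\le5M$ and $K$ enters the $A_i$ only through $1/K$. Moreover, $D_j\le L^2a_jD_j=\det W_j$. By (3), there is a polynomial $J$, **independent of $K$**, such that
$$s(t)\ge t-J,\qquad\text{and}\qquad I_j(t)\ge J\ \Longrightarrow\ \text{block }j\text{ is flat at time }t .$$

Let $s_a=s(t_a)$. By Lemma 4, we can choose $K$ so that $s_a\ge t_a/2$ and $s_a\ge10N^8J$. Define
$$s_j=1.1\,s_a\,(N^2/12)^j,\qquad0\le j\le N .$$
We claim that for all $t\ge t_a$,
$$I_j(t)\ge J\quad\text{for every }j\text{ with }s(t)\le s_j. \tag{13}$$
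It suffices to show that if (13) holds on $[t_a,t)$, then it holds at $t$ with $2J$ in place of $J$. The claim then follows by induction for (GD), and by continuity of the $I_j$ for (GF). We may assume $s(t)\le s_N$.

First we check that Lemma 5(a) applies at every good time $t'<t$. Block $k$ is flat whenever $s(t')\le s_k$, by Lemma 5(b) if $t'<t_a$ and by (13) otherwise. In particular block $N$ is flat. There are two cases:

- If $s(t')\le s_0$, then $i=0$.
- If $s(t')>s_0$, then $t'-t_a>0.1s_a\ge0.05\,t_a$. Lemma 4 gives $|z-3|\le2\kappa$.

So the lemma applies, and $i\le k$ whenever $s(t')\le s_k$.

If $s(t)\le s_0$, the two parts of Lemma 5 give
$$I_0(t)\ge\tfrac12N^{-8}s_a-3N^{-8}(0.1s_a)=0.2N^{-8}s_a\ge2J .$$

Now let $j\ge1$ and $s(t)\le s_j$. At good times, $\operatorname{tr}G_j\ge\frac12N^{-6}$ while $s\le s_{j-1}$, and $\operatorname{tr}G_j\ge-3N^{-8}$ while $s\le s_j$. If $s(t)\le s_{j-1}$, then $I_j(t)\ge\frac12N^{-6}s_a\ge2J$. Otherwise,
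$$I_j(t)\ge\tfrac12N^{-6}s_{j-1}-3N^{-8}s_j=\tfrac14N^{-6}s_{j-1}\ge2J .$$
This proves (13).

Lemma 5(a) therefore gives $F\ge1$ at every good time with $s(t)\le s_N$. Some such time has $t\ge s(t)\ge s_N-1$. Since $F$ is nonincreasing, $F\ge1$ up to time $s_N-1$. Finally, $s_N-1\ge(N^2/12)^N\ge d^{d/2}$ for large $d$. ∎

**Strong convexity does not help.** If $W(0)$ is diagonal, then $W(t)$ stays block diagonal. We may then also measure every off-block entry without changing the trajectory. The residuals now determine all of $W$, by the substitutions used before (2), with polynomially bounded coefficients. So for such initializations the bound also holds for a strongly convex $F$ with polynomial condition number.

### 3.4 Contrast With Prior Lower Bounds

The closest result is that of Du et al. (2017), who showed that gradient descent can take exponential time to pass a sequence of strict saddles. The idea that each wait lengthens the next is theirs. Their objective is a nonconvex function assembled piece by piece. Ours is a convex quadratic in $W$, and its only nonconvexity is the factorization. Proposition 1 shows that this restriction can be enough to rule out their phenomenon.

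Overparametrization is known to slow the final phase of factorized gradient descent from a linear to a polynomial rate (Zhang et al., 2023; Xiong et al., 2024). Those results are compatible with reaching inverse-polynomial loss in polynomial time, which Theorem 2 excludes.

Barakat et al. (2026) use a non-Hessian metric to force linear regret on online gradient descent. Their adversary changes the loss over time, whereas our loss is fixed and decreases along the trajectory.

For two-layer linear networks, Zhang and Peyré (2026) prove global linear rates under a gap condition on the initialization. That result concerns the asymmetric factorization and does not apply to $UU^\top$.

## 4 Importance of the Geometry

Consider neurons $\omega\in\mathbb R^d$ with the two-homogeneous features $(\omega^\top A_i\omega)_i$ and the square loss. A distribution $\mu$ of neurons has risk $F(\int\omega\omega^\top d\mu)$. Its Wasserstein gradient flow moves each neuron by $\dot\omega=-2G\omega$.

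**Corollary 6.** *For the problem of Theorem 2, the infinite-width flow started from $\mathcal N(0,I)$, or from the uniform distribution on the sphere of radius $\sqrt d$, has risk at least $1$ until time $\frac12d^{d/2}$. The minimum risk is $0$.*

*Proof.* The second moment of $\mu_t$ starts at $I$ and solves (GF) at twice the speed. ∎

The delay comes from letting the neurons turn. If their directions are frozen, their mass distribution $\nu_t$ on the unit sphere follows the mirror flow $\partial_t\nu_t=-4(\omega^\top G\omega)\,\nu_t$. The argument of Proposition 1, with convexity, bounds the risk of $\nu_t$ by the risk of any $\nu$ plus $\mathrm{KL}(\nu\|\nu_0)/(4t)$.

As in Chizat (2022), let $\nu$ spread each eigenvalue of $W^*$ over a cap of radius $\delta$ around its eigenvector. Each cap has measure at least $(\delta/3)^d$, so the risk of $\nu_t$ is at most
$$\mathrm{poly}(d)\,\big(\delta^2+\log(3/\delta)/t\big).$$
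On the same problem, then, the infinitely wide model with frozen directions reaches any inverse-polynomial risk in polynomial time.

The landscape is also benign. For $m>d$, take a unit vector $\xi$ in the kernel of $U$. The curvature of $\frac12F(UU^\top)$ along $v\xi^\top$ is $v^\top Gv$, and
$$2F=\langle G,W-W^*\rangle\le\|GU\|\,\|U\|+\max\big(0,-\lambda_{\min}(G)\big)\operatorname{tr}W^* .$$
So approximate second-order stationary points are approximately optimal. This is the property that perturbed gradient descent exploits (Jin et al., 2017).

## 5 Summary

Gradient flow on overparametrized least squares can take time $d^{\Omega(d)}$, and neither width nor random initialization prevents it. Without a potential, the effect of a frozen gradient depends on where it is applied, and a single quadratic can compound that dependence. Any general running-time bound for infinitely wide two-homogeneous models must therefore be superexponential in the dimension.

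The instance is a worst case. Its condition number is polynomial rather than constant, and the remaining loss is an inverse-polynomial fraction of the initial loss. We do not treat rank-one measurements, large stepsizes or injected noise, and we do not know whether $d^{\Theta(d)}$ is the worst possible time.

## Appendix A: The Initial Transient

*Proof of Lemma 3.* Here gradients are taken with respect to $U$. We use the standard Łojasiewicz path-length argument in the following form.

**Claim.** Write $F=\lambda S+R$ with $S\ge0$. Let $U_1$ be a point of the trajectory, and let $\varrho=1+4\sqrt{S(U_1)/\mu}$. Suppose that $\|\nabla S\|^2\ge\mu S$ and $\|\nabla R\|\le P$, with $P\ge1$, for as long as the trajectory stays within $\varrho$ of $U_1$. Then, without leaving this ball, it reaches a point where $\lambda S\le16P^2/(\mu\lambda)$.

To see this, suppose $\lambda\|\nabla S\|\ge4P$. The angle between $\nabla S$ and $\nabla F$ then has cosine at least $3/5$. So $S$ falls by at least $\frac12\|\nabla S\|$ per unit of distance travelled. For (GD), the second-order term is absorbed by the choice of $\eta_0$.

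Hence $\sqrt S$ falls by at least $\sqrt\mu/4$ per unit of distance, and the total distance is less than $\varrho$. Also $\|\nabla F\|\ge3$ throughout, so by (2) this phase ends. When it does, $\lambda S\le\lambda\|\nabla S\|^2/\mu\le16P^2/(\mu\lambda)$. This proves the claim.

*First application.* Take $S=S_a$, $\lambda=\Lambda'$, $\mu=2d^{-2p}$ and $U_1=U(0)$. The radius has a polynomial bound depending only on $p$, and $P$ does not depend on $\Lambda'$ or $K$.

Since $\|\nabla S_a\|^2=4\sum_j(a_j-1)^2a_j$, we need only check that $|u_j|\ge d^{-p}/2$ inside the ball. The velocity of $u_j$ is $\Lambda'(1-a_j)u_j$ plus a vector of norm at most $P$. If $\Lambda'\ge4Pd^p$, then $|u_j|$ increases whenever it lies in $[d^{-p}/2,d^{-p}]$. A step of (GD) cannot jump over this interval.

For large $\Lambda'$ we therefore reach a point $U_2$ with $\Lambda'S_a\le1$. There $F$ has a polynomial bound independent of $\Lambda'$ and $K$. Enlarging $\Lambda'$, we get $|a_j-1|\le1/2$ at all later times.

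*Second application.* Start at $U_2$, and take
$$S=S_b+(\Lambda'/\Lambda)S_a,\qquad\lambda=\Lambda,\qquad R=Q,\qquad\mu=1/(L^2+1).$$
The radius again has a polynomial bound depending only on $p$. Now $P$ does not depend on $\Lambda$, $\Lambda'$ or $K$.

For $j\ge1$, the gradient of $S$ in the row $Lv_j$ is $(b_j-x+j)u_j/L$. Hence $S_b\le L^2\|\nabla S\|^2$. Moreover,
$$\langle\nabla_{u_j}S,u_j\rangle=2\frac{\Lambda'}\Lambda(a_j-1)a_j+b_j\frac{\partial S_b}{\partial b_j},\qquad\Big|\frac{\partial S_b}{\partial b_j}\Big|\le\sqrt{2NS_b}.$$
So inside the ball, $(\Lambda'/\Lambda)|a_j-1|\le P'\|\nabla S\|$ for a polynomial $P'$ depending only on $p$. If $\Lambda'/\Lambda\ge(N+1)P'^2$, this gives $(\Lambda'/\Lambda)S_a\le\|\nabla S\|^2$. The hypothesis of the claim holds.

For large $\Lambda$ we reach a point with $F\le Q+1$, where $\|U\|$ has a polynomial bound depending only on $p$. For large $K$, this point has $z\le K^{-1/2}$. Then $Q\le P''+\frac92M$ with $P''$ independent of $M$, and taking $M\ge2(P''+1)$ gives $F\le5M$. ∎

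## Appendix B: The Slow Variable

*Proof of Lemma 4.* We have $\partial F/\partial z=M(z-3+\xi)$, where $\xi=\varphi/(\kappa M)$. Since $\varphi^2\le10\kappa M$, taking $M\ge10\kappa^{-3}$ gives $|\xi|\le\kappa$.

Put $\tau=K/(2M)$. Let $z'$ be the derivative of $z$ for (GF), and its forward difference quotient for (GD). In both cases,
$$z'=\frac\chi\tau\,z\,(3-\xi-z)\qquad\text{for some }\chi\in[\tfrac12,2].$$
So $z$ can increase only below $3+\kappa$, and can decrease only above $3-\kappa$. A step of (GD) changes it by at most $\kappa$. Hence $z\le3+2\kappa$ always, and $z$ never leaves $[3-2\kappa,3+2\kappa]$ after entering it.

From $z'\le8z/\tau$ and $z(0)\le K^{-1/2}$ we get
$$t_a\ge\frac{\tau\log K}{16}\ge\frac K{32M}.$$
After $t_a$, and while $z<3-2\kappa$, we have $z'\ge(3-\kappa-z)/(2\tau)$. So $z\ge3-2\kappa$ once $t-t_a\ge2\tau\log(2/\kappa)$. This delay is at most $0.05\,t_a$ when $K\ge(2/\kappa)^{640}$. ∎
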